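# On a Short Proof of the Loss Bounds for Function Representation with Discrete Variable Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hagiwara, Toda and Usui bounded the expectations of the empirical loss and the expected loss when $s$ out of $N$ orthonormal basis functions are selected by least squares to fit Gaussian noise. The problem is to estimate the expected sum of the $s$ largest of $N$ independent $\chi_1^2$ variables. In this paper, we prove their theorem by one integration by parts in the spacings of these variables. It gives an identity from which the lower and the upper bound are read off together, for every $s$. No auxiliary sample, comparison distribution, tail estimate or binomial identity is needed. The resulting bounds are sharper than the original ones and are within a factor of two of each other for all $s$ and $N$.

**Key words**

discrete variable basis, empirical loss, expected loss, order statistics, spacings, integration by parts

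## 1. Introduction

Model selection criteria such as AIC[1] and PSE[3] correct the empirical loss by a term proportional to the number of coefficients. When the basis functions are themselves selected from the samples, as in a layered neural network, this correction can be too small. Hagiwara, Toda and Usui[6] measured the effect for selection from an orthonormal basis. Their main result, Theorem 3 of [6], concerns samples of pure Gaussian noise. It gives explicit lower and upper bounds for the quantity that replaces the number of coefficients $s$. Both bounds are of order $\log N$ for fixed $s$, where $N$ is the number of samples. Hagiwara[5] later studied the corresponding problem for neural networks and radial basis functions.

The quantity in question is the expected sum of the $s$ largest of $N$ independent $\chi_1^2$ variables. The proof in [6] first evaluates the expected maximum of $\chi_2^2$ variables through an alternating binomial sum. It then pairs the given variables to obtain a lower bound at $s=2$, and adds independent variables to obtain an upper bound at $s=1$. Two further lemmas carry these bounds to the other values of $s$.

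The same quantity occurs as the degrees of freedom of best subset selection; see Ye[12] and Tibshirani[11]. Latała and Strzelecka[7] estimated such sums up to constant factors for general distributions, using truncation and a second moment argument. Li, Xu and Gu[8] obtained the leading term $2s\log(N/s)$ as $s/N\to0$, with an unspecified constant in the error, using concentration inequalities including those of Boucheron and Thomas[4]. The work closest to our method is Rényi's description of exponential spacings[9] and the comparison of order statistics under failure rate conditions by Barlow and Proschan[2]. Comparisons with the exponential case are thus classical, and our contribution is the short derivation.

In this paper, we work directly with the joint density of the spacings. The passage to spacings is standard ([9]; see also Lemma 8 of [7]), and integration by parts against a density is the device behind Stein's identity[10]. We are not aware of their earlier combination into the identity (14) below. Sections 2 and 3 fix the setting. Section 4 reproves the reduction to $\chi_1^2$ variables, which is due to [6]. Section 5 contains the new proof, and Section 6 compares it with the original.

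## 2. Function Representation

Let $N\ge2$ and $1\le s\le N$. We fix inputs $x_1,\ldots,x_N$ and basis parameters $b'_1,\ldots,b'_N$ for which the vectors

$$\boldsymbol\phi_l=(\phi(x_1;b'_l),\ldots,\phi(x_N;b'_l))^T\ ;\quad l=1,\ldots,N$$

are orthonormal. The orthonormal discrete variable basis type function representation of [6] is

$$g(x)=\sum_{j=1}^s c_j\,\phi(x;b_j),\qquad c_j\in\boldsymbol R,\quad b_j\in\{b'_1,\ldots,b'_N\}.\tag{1}$$

Its possible output vectors $\boldsymbol g=(g(x_1),\ldots,g(x_N))^T$ are exactly the linear combinations of at most $s$ of the $\boldsymbol\phi_l$.

## 3. Regression Model and Loss Function

We write $\mathcal M^{ODV}(s)$ for the regression model based on (1). As in Theorem 3 of [6], the observed output vector is pure noise: $\boldsymbol y\sim N(\boldsymbol 0,\sigma_*^2\boldsymbol I_N)$ with $\sigma_*^2>0$.

Let $\widehat{\boldsymbol g}$ be the output vector that minimizes $\|\boldsymbol y-\boldsymbol g\|^2$, and let $\boldsymbol z$ be an independent copy of $\boldsymbol y$. The expectations of the empirical loss and the expected loss are

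$$R^{ODV}_{\rm emp}(s,N)=\frac1N E\big[\|\boldsymbol y-\widehat{\boldsymbol g}\|^2\big],\qquad R^{ODV}(s,N)=\frac1N E\big[\|\boldsymbol z-\widehat{\boldsymbol g}\|^2\big].\tag{2}$$

## 4. Parameter Estimation of $\mathcal M^{ODV}(s)$

By orthonormality, the coordinates $\tilde c_l=\boldsymbol\phi_l^T\boldsymbol y$ are independent $N(0,\sigma_*^2)$ variables. Hence the $\tilde c_l^{\,2}/\sigma_*^2$ are independent $\chi_1^2$ variables, and almost surely they are positive and distinct. We arrange them as $U_1>\cdots>U_N>0$ and put

$$C^{ODV}(s,N)=E[U_1+\cdots+U_s].\tag{3}$$

**Theorem 1** (Theorem 2 of [6])

$$R^{ODV}_{\rm emp}(s,N)=\sigma_*^2-\frac{\sigma_*^2}{N}C^{ODV}(s,N),\qquad R^{ODV}(s,N)=\sigma_*^2+\frac{\sigma_*^2}{N}C^{ODV}(s,N).\tag{4}$$

**Proof** For a set $J$ of $s$ indices,

$$\Big\|\boldsymbol y-\sum_{l\in J}c_l\boldsymbol\phi_l\Big\|^2=\|\boldsymbol y\|^2-\sum_{l\in J}\tilde c_l^{\,2}+\sum_{l\in J}(c_l-\tilde c_l)^2.\tag{5}$$

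This is least when $c_l=\tilde c_l$ and $J$ indexes the $s$ largest $\tilde c_l^{\,2}$. Thus $\|\widehat{\boldsymbol g}\|^2=\sigma_*^2(U_1+\cdots+U_s)$ and $\|\boldsymbol y-\widehat{\boldsymbol g}\|^2=\|\boldsymbol y\|^2-\|\widehat{\boldsymbol g}\|^2$. Taking expectations gives the first equation. Since $\boldsymbol z$ has mean zero and is independent of $\widehat{\boldsymbol g}$, we have $E[\|\boldsymbol z-\widehat{\boldsymbol g}\|^2]=N\sigma_*^2+E[\|\widehat{\boldsymbol g}\|^2]$, which gives the second. □

## 5. The Statistical Properties of $\mathcal M^{ODV}(s)$

Let $D_k=U_k-U_{k+1}$ for $k=1,\ldots,N$ be the spacings, where $U_{N+1}=0$. We define

$$a_k=\min\Big(1,\frac sk\Big),\qquad L=\sum_{k=1}^N a_k.\tag{6}$$

Since $U_j=D_j+\cdots+D_N$, the spacing $D_k$ is counted $\min(k,s)=ka_k$ times in $U_1+\cdots+U_s$. Hence

$$C^{ODV}(s,N)=\sum_{k=1}^N a_k\,k\,E[D_k].\tag{7}$$

**Lemma 1** *For $k=1,\ldots,N$,*

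$$k\,E[D_k]+\sum_{j=1}^k E\Big[\frac{D_k}{U_j}\Big]=2.\tag{8}$$

**Proof** The $\chi_1^2$ density is proportional to $u^{-1/2}e^{-u/2}$, and the spacings are an invertible linear function of the ordered values. So $(D_1,\ldots,D_N)$ has the density

$$p(t_1,\ldots,t_N)=K\prod_{j=1}^N u_j^{-1/2}e^{-u_j/2},\qquad u_j=t_j+\cdots+t_N,\tag{9}$$

on $(0,\infty)^N$, where $K$ is a constant. The variable $t_k$ occurs only in $u_1,\ldots,u_k$, and therefore

$$-2\,\frac{\partial p}{\partial t_k}=\Big(k+\sum_{j=1}^k\frac1{u_j}\Big)p.\tag{10}$$

Fix the other variables. The product $t_kp$ decays exponentially as $t_k\to\infty$. It is $O(\sqrt{t_k})$ as $t_k\to0$, because the only $u_j$ that can tend to zero is $u_N=t_N$, when $k=N$. Multiplying (10) by $t_k$ and integrating by parts thus gives

$$\int_0^\infty t_k\Big(k+\sum_{j=1}^k\frac1{u_j}\Big)p\,dt_k=2\int_0^\infty p\,dt_k.\tag{11}$$

All terms are nonnegative, so we may integrate over the other variables to obtain (8). □

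**Theorem 2**

$$L\le C^{ODV}(s,N)\le 2L-s.\tag{12}$$

**Proof** Multiply (8) by $a_k$ and sum over $k$. By (7),

$$C^{ODV}(s,N)+\sum_{1\le j\le k\le N}E\Big[\frac{a_kD_k}{U_j}\Big]=2L,\tag{13}$$

that is,

$$C^{ODV}(s,N)=2L-\sum_{j=1}^N E\left[\frac{a_jD_j+\cdots+a_ND_N}{D_j+\cdots+D_N}\right].\tag{14}$$

The $j$th fraction is a weighted average of $a_j\ge\cdots\ge a_N=s/N$, so it lies between $s/N$ and $a_j$. The sum in (14) therefore lies between $s$ and $L$. □

It remains to put these bounds in the form used in [6]. Let $H_n=1+\frac12+\cdots+\frac1n$, let $\gamma=0.577\ldots$ be Euler's constant, and set $M=\lfloor N/2\rfloor$. For a function $\delta\ge0$, define

$$\underline C^{ODV}(s,N)=\min(s,2)\{\gamma+\log M-\delta(M)\},\qquad \overline C^{ODV}(s,N)=2s\{\gamma+\log N+\delta(N)\}.\tag{15}$$

In [6], $\delta(n)$ is a positive function that tends to zero and absorbs the difference between $H_n$ and $\gamma+\log n$. We allow every $\delta\ge0$, including $\delta=0$.

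**Theorem 3** (Theorem 3 of [6])

$$\sigma_*^2-\frac{\sigma_*^2}{N}\overline C^{ODV}(s,N)\le R^{ODV}_{\rm emp}(s,N)\le\sigma_*^2-\frac{\sigma_*^2}{N}\underline C^{ODV}(s,N),\tag{16}$$

$$\sigma_*^2+\frac{\sigma_*^2}{N}\underline C^{ODV}(s,N)\le R^{ODV}(s,N)\le\sigma_*^2+\frac{\sigma_*^2}{N}\overline C^{ODV}(s,N).\tag{17}$$

*For fixed $s$, $C^{ODV}(s,N)$ is of exact order $\log N$ as $N\to\infty$.*

**Proof** We have $a_k\le s/k$ for every $k$, and $a_{2i-1}+a_{2i}\ge2a_{2i}\ge\min(s,2)/i$ for $i=1,\ldots,M$. Summing these inequalities and using Theorem 2,

$$\min(s,2)\,H_M\le C^{ODV}(s,N)\le s\,(2H_N-1).\tag{18}$$

The sequence $H_n-\log n$ decreases from $1$ to $\gamma>1/2$. Hence $H_M\ge\gamma+\log M$ and $2H_N-1\le1+2\log N\le2(\gamma+\log N)$. So $C^{ODV}(s,N)$ lies between the two quantities in (15), and Theorem 1 gives (16) and (17). Taking $\delta=0$ gives the order of growth. □

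## 6. Discussion

Lemma 1 and the weighted average in (14) replace Lemmas 2–6 of [6]. One could shorten the original proof by taking the expected maximum of exponential variables from [9]. That would still leave two separate constructions, one at $s=1$ and one at $s=2$, and the transfers to other $s$. Here one identity gives both bounds for all $s$.

Nothing is lost at finite $N$. Before harmonic numbers are replaced by logarithms, the argument of [6] gives $\min(s,2)H_M\le C^{ODV}(s,N)\le2sH_N$, which is implied by (18). Moreover, that lower bound stops growing at $s=2$, whereas

$$L=s\,(1+H_N-H_s)\tag{19}$$

determines $C^{ODV}(s,N)$ within a factor of two for all $s$ and $N$.

The cost of selecting the basis is determined to the same accuracy. Let $R^{OF}_{\rm emp}(s,N)$ and $R^{OF}(s,N)$ be the expectations (2) when the set $J$ of basis functions is fixed in advance. The proof of Theorem 1 then gives (4) with $s$ in place of $C^{ODV}(s,N)$. Subtracting, and using (12) and (19), we obtain a quantitative form of Corollary 2 of [6] without its condition $s\ll N$.

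**Corollary 1** *Put $\Delta=\sigma_*^2\,s\,(H_N-H_s)/N$, which is positive for $s<N$. Then*

$$\Delta\le R^{OF}_{\rm emp}(s,N)-R^{ODV}_{\rm emp}(s,N)=R^{ODV}(s,N)-R^{OF}(s,N)\le2\Delta.\tag{20}$$

We next relate (14) to the $\chi_2^2$ variables of [6]. For those variables the factors $u_j^{-1/2}$ are absent from (9), and the calculation of Lemma 1 gives the classical formula $kE[D_k]=2$ of [9]. Thus $2L$ is the expected sum of the $s$ largest of $N$ independent $\chi_2^2$ variables, and the sum in (14) is the exact correction from $\chi_2^2$ to $\chi_1^2$.

This observation also gives a probabilistic proof of (12). Let $T(\boldsymbol u)=\max_{|J|=s}\sum_{j\in J}u_j$, and let $\boldsymbol X$ and $\boldsymbol Y$ be independent vectors, each of $N$ independent $\chi_1^2$ variables. If $J$ is the maximizing set for $\boldsymbol X$, then

$$T(\boldsymbol X)+\sum_{j\in J}Y_j\le T(\boldsymbol X+\boldsymbol Y)\le T(\boldsymbol X)+T(\boldsymbol Y).\tag{21}$$

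Since $J$ is independent of $\boldsymbol Y$, taking expectations gives $C^{ODV}(s,N)+s\le2L\le2C^{ODV}(s,N)$. The idea of adding $\boldsymbol Y$ comes from Lemma 6 of [6], where it serves only to bound the maximum from above.

Finally, (14) can be checked directly in the smallest nontrivial case.

**Example** Let $N=2$ and $s=1$, so that $2L=3$. In polar coordinates, $U_1=\rho\cos^2\theta$ and $U_2=\rho\sin^2\theta$, where $E[\rho]=2$ and $\theta$ is uniform on $(0,\pi/4)$ and independent of $\rho$. Hence $C^{ODV}(1,2)=1+2/\pi$. The two fractions in (14) are $1-\frac12\tan^2\theta$ and $\frac12$. Since $E[\tan^2\theta]=4/\pi-1$, the right side of (14) is $3-(2-2/\pi)=1+2/\pi$ as well. □

## 7. Conclusion

In this paper, we proved the main theorem of Hagiwara, Toda and Usui by one integration by parts followed by the bounds on a weighted average. The proof covers all $1\le s\le N$, removes the error term $\delta$, and locates $C^{ODV}(s,N)$ between $s+s(H_N-H_s)$ and $s+2s(H_N-H_s)$. Like the original theorem, it assumes an orthonormal basis and a true function equal to zero.
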